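# Learning a power grid from one excited bus

Claude

*Autonomous unpublished manuscript*

**Abstract**—Topology learning from voltages is usually analyzed under linearized power flow, where each unexcited bus removes a dimension from the data. We ask whether this loss is caused by the grid or by the linearization. For lossless power flow with generic susceptances, we prove that one excited bus suffices. In any grid without dead ends, a convex regression on phase angles finds all zero-injection buses and all their lines. No condition on degrees, loop sizes or adjacency is needed. We then remove the internal meters. The power–angle curve of the excited bus alone determines the whole weighted grid up to Whitney twists, among grids with no more lines. For $m$ lines, $m+1$ points of the curve are enough. Finally, one fluctuating injection also reveals a generic lossy AC feeder whose other loads are constant.

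**Index Terms**—Under-excited grid, nonlinear power flow, identifiability, power–angle curve, cycle matroid.

## I. Introduction

An operator who does not know which lines are in service can try to infer them from bus voltages. Existing guarantees rely on excitation at many places. Probing identifies a radial feeder when all its leaves are probed [2]. Meshed grids can be learned from voltages and currents at all buses, provided the operating points are diverse enough [3], [4]. Oscillator networks, which obey the same equations as lossless grids, can be reconstructed from their linear responses to many different drives [5]. Deka, Doddi, Misra and Salapaka [1] allow an unknown set of zero-injection buses and use voltages only. They require these buses to be internal, non-adjacent and largely absent from short loops, so every line must still touch an excited bus or the reference. When only boundary nodes are measured, the recoverable circular planar networks are the critical ones, both for linear conductors [6] and for arbitrary nonlinear ones [7]. With two boundary nodes, that permits a single line.

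The theory in [1] is linear, and nonlinear samples serve there as a test of robustness. This paper asks whether *the nonlinearity of power flow can replace the missing excitation*.

### A. Contribution

For generic parameters it can, even with a single excited bus.

- If all $N$ phase angles are measured, $N$ snapshots and $O(N^4)$ operations recover every line at a zero-injection bus (Theorem 1). The only structural requirement is the absence of dead ends, and it is necessary.
- If only the angle and injection of one excited bus are measured, they determine all susceptances and all loops of the hidden grid (Theorems 2 and 3). A 3-connected grid is determined up to isomorphism.
- Under lossy AC power flow with constant loads, one fluctuating injection gives voltage data of full rank (Theorem 4). Full rank is a hypothesis in [4].

The first two results share a mechanism. The lossless equations have $2^N$ solutions with all angles in $\{0,\pi\}$, and only one is a normal operating state. We show that every algebraic relation in the operating data also holds near all the others. The data therefore contain $2^N$ linear experiments, as well as the weight of every cut.

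Several ingredients have precedents. Lindberg, Boston and Lesieutre [8] use linearity in the susceptances to prove irreducibility of the remaining solutions of an unloaded grid. Lemma 1 uses the same device. Regression on known coupling functions appears in [9], and the energy function is classical [10]. The last step of Theorem 2, from a linear map to a permutation and then to Whitney's theorem, follows the pattern of [11]. Theorem 3 is a dimension count in the spirit of [12]. Nonlinearity is known to help identification in directed networks with known topology and full excitation [13].

Section II sets up the models. Section III treats full metering, Section IV a single meter, and Section V lossy grids. Section VI concludes.

## II. Preliminaries

### A. Notation

A grid is a simple connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with buses $0,\dots,N$, with $m$ lines, and with susceptances $\beta_e>0$. We set $\beta_{jl}=0$ if $(jl)\notin\mathcal E$. Bus $0$ is the reference, and $k\ge1$ other buses are excited. These $k+1$ buses form the set $\mathcal T$ of *ports*, and $\mathcal U=\mathcal V\setminus\mathcal T$. A *port path* joins two distinct ports and has its interior in $\mathcal U$.

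The weighted Laplacian is $H_\beta$, and $H_\beta^{\mathcal{UU}}$ is its block on $\mathcal U$. The total susceptance of the lines leaving $X\subseteq\mathcal V$ is $\mathrm{cut}(X)$, so
$$2\beta_{jl}=\mathrm{cut}(\{j\})+\mathrm{cut}(\{l\})-\mathrm{cut}(\{j,l\}).\tag{1}$$

We write $\mathrm i=\sqrt{-1}$ and $F=\mathbb Q(\mathrm i)$. The susceptances are *generic* if they are algebraically independent over $\mathbb Q$. This excludes a set of measure zero.

### B. Power flow models

For lossless lines and voltage magnitudes regulated to one, the active injections are
$$p_j=\sum_l\beta_{jl}\sin(\theta_j-\theta_l),\qquad\theta_0=0.\tag{2}$$
Its linearization $p=H_\beta\theta$ is the DC model. Sections III and IV use (2) with $p_u=0$ for all $u\in\mathcal U$.

Consider the real solutions with $|\theta_j-\theta_l|<\pi/2$ on all lines. The *operating branch* $\mathcal B$ is their connected component through $\theta=0$. The Jacobian $\partial p_{\mathcal U}/\partial\theta_{\mathcal U}$ is positive definite there. Hence $\mathcal B$ is a connected analytic manifold, with the $k$ excited angles as local coordinates.

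### C. Recovery problem

Snapshots are drawn independently from any distribution with a density on $\mathcal B$. It may be concentrated near any operating point, and the injections may be correlated. An analytic function on $\mathcal B$ then either vanishes identically or is almost surely nonzero. The task is to recover $\mathcal U$ and the lines.

### D. The linearized case

In the DC model this task is impossible without a prior on the topology. Let $h$ be the column of $H_\beta$ at some $u\in\mathcal U$, and let $0<\epsilon<1$. Then
$$H'=H_\beta-\epsilon\,hh^T/h_u\tag{3}$$
is the Laplacian of a grid in which the neighbors of $u$ are pairwise adjacent. Since $h^T\theta=p_u=0$, both grids have the same angles and injections. When $k=1$, all DC snapshots are multiples of a single vector.

## III. Identifying zero-injection buses and their lines

### A. Structural assumption

**Assumption 1.** *Every bus of $\mathcal U$ lies on a port path.*

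This holds in the setting of [1]. It also holds in every 2-connected grid, for every choice of ports.

Under Assumption 1, adding a vertex adjacent to all ports makes $\mathcal G$ 2-connected. Every line then shares a cycle with that vertex, so every line also lies on a port path.

### B. Noiseless setting

For a bus $u$, put
$$\phi_u=(\sin(\theta_u-\theta_j))_{j\ne u},\qquad\Gamma_u=\mathbb E[\phi_u\phi_u^T].$$

**Sine regression:**
$$\min_{c\in\mathbb R^N}\ c^T\Gamma_uc\quad\text{s.t.}\quad c\ge0,\ \ \mathbf 1^Tc=1.\tag{4}$$

**Theorem 1.** *Let Assumption 1 hold and let $\beta$ be generic. If $u\in\mathcal T$, then $\Gamma_u$ is nonsingular. If $u\in\mathcal U$, its kernel is spanned by $(\beta_{uj})_{j\ne u}$. Thus (4) has value zero exactly for $u\in\mathcal U$, and its unique minimizer is then $c_j=\beta_{uj}/\sum_l\beta_{ul}$. Almost surely, the same holds for the empirical matrices of $N$ snapshots.*

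The proof needs a lemma about solutions far from $\mathcal B$. Take $\sigma\in\{\pm1\}^{\mathcal V}$ with $\sigma_0=1$, and write $e^{\mathrm i\theta_j}=\sigma_je^{\mathrm i\eta_j}$. Then $\eta$ obeys (2) with the signed susceptances
$$\beta^\sigma_{jl}=\sigma_j\sigma_l\beta_{jl}.$$
These are again algebraically independent, so $H^{\mathcal{UU}}_{\beta^\sigma}$ is invertible.

The implicit function theorem gives a unique small solution $\eta^\sigma(y)$ of the zero-injection equations with values $y$ at the excited buses. We call it the *$\sigma$-branch*. It is odd in $y$, and its Taylor coefficients lie in $\mathbb Q(\beta)$. Its linear part is the DC solution $x(\beta^\sigma,y)$. For $\sigma=\mathbf 1$ it is the germ of $\mathcal B$.

Introduce indeterminates $z_1,\dots,z_N$ and $(b_e)_{e\in\mathcal E}$, and set $z_0=1$. Orient each line $e=(jl)$ and put
$$z_e=z_j/z_l,\qquad S_e=\frac{z_e-z_e^{-1}}{2\mathrm i},\qquad C_e=\frac{z_e+z_e^{-1}}2.$$
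Let $R=F[z_1^{\pm1},\dots,z_N^{\pm1}]$. Let $A$ be the quotient of $R[S_e^{-1},b_e:e\in\mathcal E]$ by the zero-injection equations $\sum_{e\ni u}\pm b_eS_e=0$, $u\in\mathcal U$.

In the flow variables $f_e=b_eS_e$, these are $|\mathcal U|$ independent linear equations with constant coefficients. So $A$ is a polynomial ring in $m-|\mathcal U|$ variables over $R[S_e^{-1}:e\in\mathcal E]$. Its fraction field $K$ is purely transcendental over $F(z)$, and
$$\operatorname{trdeg}_FK=N+m-|\mathcal U|=m+k.\tag{5}$$
Let $\mathcal M$ be the field of meromorphic germs at $y=0$.

**Lemma 1.** *Under the hypotheses of Theorem 1:*

*(a) For each $\sigma$, the substitution $b\mapsto\beta$, $z_j\mapsto\sigma_je^{\mathrm i\eta_j^\sigma(y)}$ defines a field embedding $\psi_\sigma:K\to\mathcal M$.*

*(b) A complex Laurent polynomial in $z$ that vanishes on $\mathcal B$ vanishes on every $\sigma$-branch.*

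*Proof.* (a) We first check that no $S_e$ is sent to zero. For $e=(jl)$, the linear part of its image is $\pm(x_j-x_l)$, a rational function of the weights evaluated at $\beta^\sigma$.

To see that this function is nonzero, give weight one to a port path through $e$. Also give weight one to a forest attaching each remaining bus of $\mathcal U$ to a unique root on the path or in $\mathcal T$. Give all other lines weight zero. Then $H^{\mathcal{UU}}$ is invertible, and $e$ carries flow whenever the ends of the path have different angles. By genericity, the function is also nonzero at $\beta^\sigma$.

The substitution is therefore defined on $A$. Its image contains the $m+k$ algebraically independent elements $\beta_e$ and $e^{\mathrm iy_t}$. The quotient of the finitely generated domain $A$ by a nonzero prime has smaller transcendence degree. By (5), the kernel is zero.

(b) Write the polynomial as $\sum_a\gamma_aG_a$, where $G_a\in F(\beta)[z^{\pm1}]$ and the $\gamma_a\in\mathbb C$ are linearly independent over $F(\beta)$. The Taylor coefficients of $G_a$ along $\mathcal B$ lie in $F(\beta)$, so each $G_a$ vanishes on $\mathcal B$. By (a), it is zero in $K$ when $\beta$ is read as $b$. Hence it vanishes on every branch. ∎

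*Proof of Theorem 1.* Let $c\in\ker\Gamma_u$. Then $c^T\phi_u$ vanishes on $\mathcal B$, and by Lemma 1 on every branch. Taking linear parts gives
$$\sum_{j\ne u}c_j\,\sigma_j\,\big(x_u(\beta^\sigma,y)-x_j(\beta^\sigma,y)\big)=0\quad\text{for all }\sigma,y.\tag{6}$$
Negating $\sigma$ or shifting all port angles does not change this condition. We may therefore let the sign and the angle of bus $0$ vary too.

The coefficients of the linear system (6) are rational in the weights. Its rank at generic $\beta$ is at least its rank at any weights $b$ for which all $H^{\mathcal{UU}}_{b^\sigma}$ are invertible. We choose $b$ supported on a forest.

*Case $u\in\mathcal T$.* By Assumption 1, every bus of $\mathcal U$ can reach another port without passing through $u$. Put unit weights on a forest attaching each such bus to a unique root in $\mathcal T\setminus\{u\}$. For every $\sigma$, each bus takes the angle of its root. Give $u$ angle $1$ and the other ports angle $0$. Then (6) reads $\sum_jc_j\sigma_j=0$ for all $\sigma$, so $c=0$.

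*Case $u\in\mathcal U$.* Take a port path $\Pi$ through $u$. Give its lines weights $1/r_e$, where the $r_e$ are distinct powers of two. Every other bus of $\mathcal U$ can reach a port while avoiding $u$. So we can attach each bus of $\mathcal U\setminus\Pi$, by a forest of unit weights, to a unique root in $(\Pi\cup\mathcal T)\setminus\{u\}$.

For every $\sigma$, the forest carries no flow and the signed reactance $\sum\pm r_e$ of $\Pi$ is nonzero. The DC equations are thus uniquely solvable, as required.

If $j\notin\Pi$, then $x$ does not depend on $\sigma_j$. Flipping $\sigma_j$ in (6), starting from $\sigma=\mathbf 1$, gives $c_j(x_u-x_j)=0$. Here $x_j$ is the angle of a port or of a path bus other than $u$. It differs from $x_u$ for suitable $y$, so $c_j=0$.

Now give the ends of $\Pi$ different angles, and divide (6) by the nonzero flow along $\Pi$:
$$\sum_{j\in\Pi\setminus\{u\}}\pm\,c_j\,\sigma_j\sum_{(ll')\in\Pi[u,j]}r_{ll'}\,\sigma_l\sigma_{l'}=0 .$$
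The sign depends only on the side of $u$ on which $j$ lies. Distinct multilinear monomials in $\sigma$ are linearly independent functions.

Let $j^-$ be the neighbor of $j$ toward $u$ on $\Pi$. The terms of degree one are $\pm c_jr_{j^-j}\sigma_{j^-}$, and all other terms have degree three. Hence $c_j=0$ unless $j^-=u$. The coefficient of $\sigma_u$ gives one relation between the two remaining entries. The kernel therefore has dimension at most one. At the true weights it contains $(\beta_{uj})_j$, by (2).

Finally, suppose some $c\notin\ker\Gamma_u$ annihilates $\phi_u$ in all snapshots so far. Almost surely it fails to annihilate the next one. The empirical kernel thus shrinks at each step until it equals $\ker\Gamma_u$, which takes at most $N$ steps. ∎

**Learning algorithm:** For each bus $u$, compute the kernel of the empirical $\Gamma_u$. If it is trivial, declare $u$ a port. Otherwise, join $u$ to the buses in the support of the kernel vector.

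**Computational complexity:** There are $N+1$ matrices of order $N$, so $O(N^4)$ arithmetic operations suffice.

**Note:** The kernels give the susceptances up to one factor for each connected component of $\mathcal U$. Neither these factors nor the lines joining two ports affect the zero-injection equations. For $k=1$, only the line between the excited bus and the reference is left undecided.

**Requirement of the hypotheses:** If Assumption 1 fails, Menger's theorem gives a *dead end*: a nonempty set of zero-injection buses attached to the rest through one bus $a$. All of them have angle $\theta_a$ on $\mathcal B$, so the data cannot distinguish them from $a$. Genericity cannot simply be dropped either. On the path $0,1,2,3,4$ with equal susceptances and ports $0,4$, bus $2$ satisfies the false relation $\sin(\theta_2-\theta_0)+\sin(\theta_2-\theta_4)=0$.

### C. Noisy setting

Let $\tilde\theta=\theta+n$, where $n$ is centered Gaussian noise, independent of $\theta$, with known covariance $\Sigma_n$. Then
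$$2\Gamma_u(j,l)=\mathbb E\cos(\theta_j-\theta_l)-\mathbb E\cos(2\theta_u-\theta_j-\theta_l),$$
$$\mathbb E\cos(a^T\theta)=e^{a^T\Sigma_na/2}\,\mathbb E\cos(a^T\tilde\theta).$$
The noisy data therefore determine $\Gamma_u$ in the large-sample limit, at every noise level.

## IV. Learning the grid from a single meter

### A. Measurements and ambiguity

Let $\mathcal T=\{0,s\}$. We now observe only the *power–angle curve* $P(\delta)$, the injection at $s$ when $\theta_s=\delta$. The other buses are unmetered, and their number is unknown.

Let $\mathcal G^*$ be $\mathcal G$ with an extra edge $*$ joining $s$ and $0$. Two grids are *equivalent* if some susceptance-preserving bijection of their lines, extended by $*\mapsto*$, maps the cycles of one augmented graph onto those of the other.

A *twist* splits a graph along two vertices and reattaches one side with those vertices exchanged. Whitney's theorem [14] says that any such cycle-preserving bijection between 2-connected graphs is realized by a sequence of twists. Reordering lines in series is an example. If $\mathcal G^*$ is 3-connected, equivalence is isomorphism of weighted grids, possibly exchanging the two ports.

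### B. Recovery from the curve

**Theorem 2.** *Let $(\mathcal G,\beta)$ satisfy Assumption 1, with $\beta$ generic. Let $(\mathcal G',\beta')$ be any two-port grid with at most $m$ lines, not assumed generic. The two grids have the same power–angle curve near $\delta=0$ if and only if they are equivalent.*

The proof uses the energy
$$W=\sum_eb_e(1-C_e)\in K$$
and the variable $w=z_s$. For a derivation $\partial$ of $K$ over $F$, put $\partial\theta_j=\partial z_j/(\mathrm iz_j)$. Then $\partial C_{jl}=-S_{jl}(\partial\theta_j-\partial\theta_l)$, and the zero-injection equations give
$$\partial W=\sum_e(1-C_e)\,\partial b_e+p_s\,\partial\theta_s.\tag{7}$$
In particular, $W(\delta)=\int_0^\delta P$ on $\mathcal B$. The energy is thus observable.

For example, two lines in series have
$$W=\beta_1+\beta_2-\sqrt{\beta_1^2+\beta_2^2+2\beta_1\beta_2\cos\delta}.$$
Taking both signs of the root at $\delta=0$ and $\delta=\pi$ gives $0$, $2\beta_1+2\beta_2$, $2\beta_1$ and $2\beta_2$. These are twice the four cut weights. The next two lemmas extend this to all grids.

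By Lemma 1, $K$ is a finite extension of the rational function field $F(b,w)$. Let $\partial_e$ be the unique extension of $\partial/\partial b_e$ to $K$. By (7),
$$\partial_eW=1-C_e.\tag{8}$$

**Lemma 2.** *$K=F(b,w,W)$.*

*Proof.* Put $K_0=F(b,w,W)$. Differentiating the minimal polynomial of $W$ over $F(b,w)$ shows that $\partial_eW\in K_0$. By (8), every $C_e$ lies in $K_0$.

Let $\tau$ be an embedding of $K$ into its algebraic closure that fixes $K_0$. The roots of $Z^2-2C_eZ+1$ are $z_e^{\pm1}$, so $\tau(z_e)=z_e^{\epsilon_e}$ with $\epsilon_e=\pm1$. Set $z_*=w$ and $\epsilon_*=1$.

Around a cycle of $\mathcal G^*$, the oriented product of the $z_e$ equals one. Since $z_1,\dots,z_N$ are algebraically independent over $F$, every multiplicative relation among these $z_e$ is a power of that one. Applying $\tau$ shows that $\epsilon$ is constant on the cycle.

Every line shares a cycle with $*$, so all $\epsilon_e=1$. Hence $\tau$ is the identity, and $K=K_0$. ∎

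Let $g$ be a holomorphic germ that is algebraic over $\mathbb C(e^{\mathrm iy})$. The complex polynomials vanishing at $(e^{\mathrm iy},g(y))$ are the multiples of one irreducible polynomial $Q_g$. Its coefficients are determined up to scale by linear equations over the field generated by $\mathrm i$ and the Taylor coefficients of $g$. We take them in that field.

**Lemma 3.** *The numbers $2\,\mathrm{cut}(X)$, $X\subseteq\mathcal V$, are exactly the values $g(0)$ of the even holomorphic germs $g$ that satisfy $Q_W(e^{\mathrm iy},g(y))=0$ or $Q_W(-e^{\mathrm iy},g(y))=0$.*

*Proof.* By Lemma 1(b), the relation $Q_W(w,W)=0$ holds on every $\sigma$-branch. There $w=\sigma_se^{\mathrm iy}$, and $g=\psi_\sigma(W)$ is even, with
$$g(0)=\sum_{(jl)\in\mathcal E}\beta_{jl}(1-\sigma_j\sigma_l)=2\,\mathrm{cut}(\{j:\sigma_j=-1\}).\tag{9}$$
Every cut arises in this way.

Conversely, let $g$ be such a germ, and identify $b$ with $\beta$. The minimal polynomial of $W$ over $F(\beta,w)$, cleared of denominators, is a multiple of $Q_W$. By Lemma 2, there is therefore an $F(\beta)$-embedding $\psi:K\to\mathcal M$ with $\psi(w)=\pm e^{\mathrm iy}$ and $\psi(W)=g$.

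The substitution $z_j\mapsto1/z_j$ negates every $S_e$, so it defines an automorphism $\iota$ of $K$ over $F(\beta)$. It fixes $W$ and inverts $w$. Since $g$ is even, the identity $\psi(\iota h)(y)=\psi(h)(-y)$ holds for $h=w$ and $h=W$. By Lemma 2 it holds for all $h\in K$. Thus
$$\psi(z_j)(y)\cdot\psi(z_j)(-y)=1.$$
So $\psi(z_j)$ has neither a zero nor a pole at $0$, and its value there is a sign $\sigma_j$. Evaluating $\psi(W)$ at $0$ gives (9). ∎

*Proof of Theorem 2.* Suppose the curves agree.

*Step 1: the second grid is generic.* Let $L$ be generated over $F$ by the Taylor coefficients of $P$, so that $Q_W$ has coefficients in $L$. Neither $Q_W(1,\cdot)$ nor $Q_W(-1,\cdot)$ is identically zero, since $Q_W$ is irreducible and is not a multiple of $w\mp1$. By Lemma 3, all cut weights are algebraic over $L$. By (1), so are all $\beta_e$. Hence $\operatorname{trdeg}_FL\ge m$.

Delete the dead ends of $\mathcal G'$, which leaves its curve unchanged. The Taylor coefficients of that curve are rational in the remaining susceptances, of which there are at most $m$. So exactly $m$ remain, and they are algebraically independent. Nothing was deleted, and Lemmas 1–3 apply to $\mathcal G'$. We mark its objects with primes.

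*Step 2: the susceptances are linearly related.* By Lemma 3, the two grids have the same set of cut weights. By (1), $\beta=M\beta'$ for a rational $m\times m$ matrix $M$. It is invertible because the entries of $\beta$ are linearly independent over $\mathbb Q$. Thus $F(\beta)=F(\beta')$.

Embed $K$ and $K'$ in $\mathcal M$ along the operating branches. Then $w=w'$ and $W=W'$, so Lemma 2 gives $K=K'$. The derivations $\partial'_{e'}$ and $\sum_eM_{ee'}\partial_e$ agree on $F(\beta,w)$, and hence on $K$. By (8),
$$1-C'_{e'}=\sum_eM_{ee'}(1-C_e).\tag{10}$$

*Step 3: $M$ is a permutation matrix.* By (10), $C'_{e'}\in R$. Both $z'_{e'}$ and its inverse are roots of $Z^2-2C'_{e'}Z+1$, so they are integral over $R$.

The ring $R$ is integrally closed in $K$, because it is a unique factorization domain and $K$ is purely transcendental over its fraction field. Hence $z'_{e'}$ is a unit of $R$, that is, a monomial $\gamma z^a$. Evaluation at $y=0$ gives $\gamma=1$, and $S'_{e'}\ne0$ gives $a\ne0$.

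The $2m$ monomials $z_e^{\pm1}$ are distinct because $\mathcal G$ is simple. Comparing coefficients in (10) shows that $z'_{e'}=z_e^{\pm1}$ for one line $e$, and that column $e'$ of $M$ is the unit vector at $e$. Since $M$ is invertible, $e'\mapsto e$ is a susceptance-preserving bijection.

Also $z'_*=w=z_*$. A set of edges of $\mathcal G^*$ contains a cycle exactly when its elements $z_e$ are multiplicatively dependent, and the same holds for $\mathcal G'^*$. The grids are therefore equivalent.

*Converse.* By Whitney's theorem, it suffices to consider one twist at buses $\{a,a'\}$, applied to the side that does not contain $*$. Replace $\theta_j$ by $\theta_a+\theta_{a'}-\theta_j$ inside that side. All its line flows change sign, so its interior buses stay balanced. Its two attachments have been exchanged, so the net transfer from $a$ to $a'$ is unchanged. Hence $P$ is unchanged. Exchanging the ports also preserves $P$, by $\theta\mapsto\delta-\theta$. ∎

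### C. Recovery from finitely many snapshots

**Theorem 3.** *Let $(\mathcal G,\beta)$ be as in Theorem 2, and draw $m+1$ snapshots $(\delta_a,P(\delta_a))$. Almost surely, every two-port grid with at most $m$ lines whose power–angle curve passes through them is equivalent to $(\mathcal G,\beta)$.*

*Proof.* Almost surely, the numbers $w_a=e^{\mathrm i\delta_a}$ are algebraically independent over $F(\beta)$. Let $P'$ be the curve of a grid that fits the snapshots. It is algebraic in $w$, since it comes from a nonsingular solution of polynomial equations.

Suppose $Q_P$ and $Q_{P'}$ are not proportional. Then their finitely many common zeros are algebraic over $F(\beta,\beta')$. This field has transcendence degree at most $m$ over $F(\beta)$, contradicting the independence of $w_1,\dots,w_{m+1}$.

So $P$ and $P'$ satisfy the same irreducible equation. Its roots at $w=w_1$ are simple, because $w_1$ is transcendental over $F(\beta)$. Hence $P=P'$ near $\delta_1$, and by analytic continuation near $0$. Theorem 2 applies. ∎

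**Note:** (a) The sample count is within one of the number of unknown susceptances.

(b) Some restriction on the second grid is necessary. Two copies of $\mathcal G$ in parallel, with halved susceptances, have the same curve as $\mathcal G$.

(c) If $s$ is known to have a single line $(sj)$, then $P=\beta_{sj}\sin(\theta_s-\theta_j)$. The two angles $\theta_s,\theta_j$ then determine the grid up to equivalence and a common scale, with no injection measurement.

## V. Lossy grids with constant loads

Let $Y$ be the Laplacian of complex line admittances, and let $V_j$ be the voltage phasors, with $V_0=1$. The AC equations are
$$\overline{V_j}\,(YV)_j=p_j-\mathrm iq_j,\qquad j\ne0.\tag{11}$$
A bus with $p_j=q_j=0$ obeys the linear equation $(YV)_j=0$, and the ambiguity (3) returns. In (2), this was prevented by the regulation of voltage magnitudes. A constant nonzero load also prevents it, although such a bus is still unexcited.

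Start from a base state $V^\circ$ and vary one active injection $p_s$. Hold all the other quantities $p_j,q_j$ with $j\ne0$ fixed.

**Theorem 4.** *Let $\mathcal G-0$ be connected. For almost all line admittances and base states, the functions $V_0,\dots,V_N,1/\overline{V_s}$ of $p_s$ are linearly independent over $\mathbb C$ near the base state.*

The proof is in the Appendix.

For $j\ne0,s$, the injection is nonzero for almost every base state, and (11) gives
$$1/\overline{V_j}=\sum_l\frac{Y_{jl}}{p_j-\mathrm iq_j}\,V_l .$$
By Theorem 4, this expansion is unique, and no such expansion exists for $j=s$. Regressing each $1/\overline{V_j}$ on $V$ therefore finds the excited bus and all lines at unexcited buses. As in Theorem 1, $N+2$ snapshots suffice almost surely.

Dead ends, such as the laterals of a radial feeder, are allowed here. Connectivity of $\mathcal G-0$ is necessary, since voltages in a component that does not contain $s$ stay constant.

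## VI. Conclusion

For generic grids, nonlinear power flow retains the structural information that linearization loses at unexcited buses. One excited bus is enough for polynomial-time learning from voltages. In the lossless model, its power–angle curve alone identifies the grid up to twists.

These guarantees concern exact data or the large-sample limit, and we report no simulations. The information lies in higher-order terms, which shrink with the fluctuations, so large grids may need very precise measurements. We give no finite-sample bound under noise and no efficient algorithm for Theorem 2. Both remain open.

## Appendix: Proof of Theorem 4

Where the Jacobian of (11) is nonsingular, the Wronskian of the $N+2$ functions is rational in the real and imaginary parts of $(Y,V^\circ)$. It suffices to find one such point at which the Wronskian is nonzero, and some admittances may vanish at that point.

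Analytic functions are linearly independent exactly when their Wronskian is not identically zero. Any point along a solution can serve as the base state, and independence survives small perturbations of a nonsingular system. We build an example on a spanning tree, with all quantities real.

Start with a path $0,1,\dots,\ell=s$ of unit admittances, near the state $V=\mathbf 1$, where the Jacobian is nonsingular. Set $q=0$ and $p_j=\epsilon$ for $0<j<\ell$. Write $I_j=(YV)_j$.

The voltages span the same space as $1,I_1,\dots,I_\ell$, and $I_j=\epsilon/V_j$ for $0<j<\ell$. For $\epsilon\ne0$ we therefore need independence of
$$1,\ I_\ell,\ 1/V_1,\ \dots,\ 1/V_\ell .$$
At $\epsilon=0$ we have $V_j=1+jI_\ell$, with $I_\ell$ nonconstant. The reciprocals have distinct poles as functions of $I_\ell$, so the list is independent. It stays independent for small $\epsilon\ne0$.

Since $\mathcal G-0$ is connected, we can add the remaining buses one at a time. Each new bus $j$ is joined to an earlier bus $a\ne0$. Give the new line a fresh small admittance $\epsilon$, and set $p_j=\epsilon\mu$, $q_j=0$. After division by $\epsilon$, the equation at $j$ is
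$$\overline{V_j}(V_j-V_a)=\mu.$$
At $\epsilon=0$ the earlier voltages are unchanged. For small $\mu$ the enlarged system is nonsingular, and
$$V_j=\tfrac12\Big(V_a+\sqrt{V_a^2+4\mu}\Big).$$

The Taylor coefficients of this expression in $\mu$ are nonzero multiples of $V_a^{1-2r}$, $r\ge0$. By induction $V_a$ is independent of $V_0=1$, hence nonconstant. These coefficients therefore span an infinite-dimensional space.

Consequently, some small $\mu$ puts $V_j$ outside the span of the earlier voltages and $1/\overline{V_s}$. Independence persists for small $\epsilon\ne0$, which completes the induction. ∎
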